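# Infinite-horizon Pontryagin principles for generic discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon optimal control problems in $\mathbb R^n$ governed by a difference equation or inequation. Blot obtained Pontryagin principles for them by replacing an invertibility condition with a positivity or a partial surjectivity condition. We show that generic systems need no such condition. For locally Lipschitz dynamics and closed control sets, locally definable in an o-minimal structure, we add constant vectors to the dynamics at any prescribed infinite set of dates. Outside a set of such shifts of infinite codimension, the weak principle holds for all initial states, all locally Lipschitz payoffs and all optimal processes. The same is true for a generic autonomous $C^r$ system with a closed convex control set. Strong principles hold under additional smoothness in the state and Michel's convexity condition. These results rest on a new *return condition*, which also yields Blot's theorems. Counterexamples show that finitely many shifts do not suffice, and that definability cannot be replaced by $C^\infty$ smoothness.

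*2020 Mathematics Subject Classification.* 49K21, 93C55, 03C64, 91B62.

*Key words and phrases.* Optimal control, discrete time, infinite horizon, Pontryagin principle, genericity.

## 1. Introduction

The purpose of this paper is to prove necessary conditions for the maximization of $\sum_{t\ge0}f^0_t(x_t,u_t)$, in the ordinary sense or in an overtaking sense, subject to $x_{t+1}=f_t(x_t,u_t)$ or to $x_{t+1}\le f_t(x_t,u_t)$. These are the standard problems of optimal growth theory [6]. Their pre-Hamiltonian is
$$H_t(x,u,\lambda^0,p_{t+1}):=\lambda^0f^0_t(x,u)+p_{t+1}f_t(x,u).$$
A *strong* Pontryagin principle asserts that the optimal control maximizes $H_t$, and a *weak* one asserts the corresponding first-order condition. Both include the adjoint equation and the nontriviality of the multipliers.

The method of Blot and Chebbi [5] is to truncate the problem and let the horizon tend to infinity. To prevent the multipliers from vanishing in the limit, they use the invertibility of $D_xf_t$ along the optimal process. Blot [4] replaced invertibility by a positivity condition or by a partial surjectivity condition. Blot and Ngo [7] weakened the differentiability assumptions, keeping invertibility or positivity. Bachir and Blot, who work in Banach spaces, use a surjectivity condition on $Df_t$ [2], or conditions on the differentials at two successive dates [3]. In another direction, [1] and [13] obtain principles in normal form from hypotheses on the joint asymptotic behaviour of the payoffs and of the dynamics. In each of these works a condition on the differentials, or on growth, has to be checked along the unknown optimal process.

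Some restriction is unavoidable, as Section 6 shows. Our main results say that, for generic dynamics, nothing of this kind has to be checked.

* Suppose the $f_t$ are locally Lipschitz, the control sets are closed, and both are locally definable (for instance, $f_t$ analytic and $U_t$ semialgebraic). Then, for almost every sequence $(a_t)$ supported on a given infinite set of dates, the weak principle holds for the dynamics $f_t+a_t$ (Theorem 4.1).
* For a closed convex control set, the weak principle holds for a generic autonomous map $f$ of class $C^r$ (Theorem 5.1).

In both cases a single exceptional set serves for all initial states, all locally Lipschitz payoffs, whatever their growth, and all optimal processes. Both theorems have strong versions, under smoothness in the state and the convexity condition of Michel [17]. Nontriviality takes the form $(\lambda^0,p_t)\ne0$ for all large $t$. The form $(\lambda^0,p_1)\neq0$ of [4] is recovered under the hypotheses of [4], but it can fail for every shift (Remark 6.3).

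Generic constraint qualifications are classical in finite-dimensional programming; see [18], and [10] for definable data. They do not apply directly here. The endpoint of a truncated problem depends on the process, and it may be a critical value at every horizon and for every shift. Generic properties of singular trajectories are studied in [11] in continuous time, and in [8] for semilinear discrete-time systems. Section 5 uses a dimension count in the same spirit.

Our method is to let the endpoint of the truncated problem move on a manifold of states from which the optimal process can be rejoined at a linear cost. This is a partial form of Clarke's calmness [12]. If the multipliers still vanish in the limit, there are abnormal multipliers which start at arbitrarily late dates. For a definable system and a generic shift, a stratification bounds the number of such multipliers with disjoint supports, and this gives a contradiction.

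Section 2 fixes the settings. Section 3 proves the principles under the return condition and deduces those of [4]. Section 4 treats shifts of definable systems, and Section 5 treats autonomous systems. Section 6 contains the counterexamples.

## 2. The settings

The space $\mathbb R^n$ carries the maximum norm. Elements of $\mathbb R^{n*}$ are row vectors and carry the dual norm. We write $\partial$ for Clarke's generalized gradient or Jacobian, and $N_U$ for Clarke's normal cone [12].

For $t\in\mathbb N$ we are given a nonempty open set $X_t\subset\mathbb R^n$, a nonempty set $U_t\subset\mathbb R^m$, a map $f_t:X_t\times U_t\to\mathbb R^n$ and a payoff $f_t^0:X_t\times U_t\to\mathbb R$. We put $Q:=\{0\}$ for a difference equation and $Q:=\mathbb R^n_+$ for a difference inequation. A *process* is a sequence $z_t=(x_t,u_t)\in X_t\times U_t$ such that

**(1):** $f_t(x_t,u_t)-x_{t+1}\in Q$ for all $t$.

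A process $(z_T,\dots,z_{h-1},x_h)$ on a finite interval $[T,h]$ is defined in the same way. We call a process $\hat z=(\hat x_t,\hat u_t)_t$ *optimal* when

**(2):** $\sum_{t<h}f^0_t(z_t)\le\sum_{t<h}f_t^0(\hat z_t)$ for every $h$ and every process on $[0,h]$ with $x_0=\hat x_0$ and $x_h=\hat x_h$.

**Remark 2.1.** Three criteria are considered in [4]. The first is the maximality of the sum among the processes with the same initial state and a convergent series. The other two require the lower limit, or the upper limit, of $\sum_{t\le h}(f^0_t(\hat z_t)-f^0_t(z_t))$ to be nonnegative for all processes with the same initial state. Each of them implies (2): continue the competitor by $\hat z$ from date $h$ on. This observation is due to [5].

Given $\hat z$, we speak of the *weak setting* when (3) holds and of the *strong setting* when (4) holds.

**(3):** For all $t$, the set $U_t$ is closed, and $f_t^0$ and $f_t$ are defined and Lipschitz on a neighbourhood of $\hat z_t$.

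**(4):** For all $t$, the following two conditions hold.

* **(4-i):** For all $u\in U_t$, the maps $f^0_t(\cdot,u)$ and $f_t(\cdot,u)$ are Fréchet differentiable on $X_t$.
* **(4-ii):** If $(x,y)$ is close enough to $(\hat x_t,f_t(\hat z_t))$ and $(\gamma,y)\in\operatorname{co}\{(f^0_t(x,u),f_t(x,u)):u\in U_t\}$, then some $u\in U_t$ satisfies $f_t^0(x,u)\ge\gamma$ and $f_t(x,u)-y\in Q$.

Condition (4-ii) is a local form of Michel's condition. It follows from condition (17) of [4] by taking $x_{t+1}=y$; for a difference equation, the set $B_t$ there is to be defined with equalities in the state coordinates.

Let $1\le T\le\infty$. A *multiplier of horizon* $T$ consists of $\lambda^0\ge0$ and of covectors $p_t\in\mathbb R^{n*}$, indexed by the integers $0\le t\le T$. For every $t<T$ it must satisfy (5), together with (6) in the weak setting or (7) in the strong setting.

**(5):** $p_{t+1}s\ge0$ for all $s\in Q$, and $p_{t+1}(f_t(\hat z_t)-\hat x_{t+1})=0$.

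**(6):** There are $\xi_t\in\partial f^0_t(\hat z_t)$, $J_t\in\partial f_t(\hat z_t)$ and $\nu_t\in N_{U_t}(\hat u_t)$ such that $(p_t,\nu_t)=\lambda^0\xi_t+p_{t+1}J_t$.

**(7):** $p_t=D_xH_t(\hat z_t,\lambda^0,p_{t+1})$, and $\hat u_t$ maximizes $H_t(\hat x_t,\cdot,\lambda^0,p_{t+1})$ on $U_t$.

These conditions define a closed cone of triples $(\lambda^0,p_t,p_{t+1})$. They also imply, with constants $C_t$ independent of the multiplier and of its horizon,

**(8):** $\|p_t\|\le C_t(\lambda^0+\|p_{t+1}\|)$.

A multiplier is *abnormal* when $\lambda^0=0$. By (8), an abnormal multiplier which vanishes at one date vanishes at all earlier dates.

We say that the weak (respectively strong) *Pontryagin principle holds* at $\hat z$ when there is a nonzero multiplier of infinite horizon in the weak (respectively strong) sense. By (8), such a multiplier satisfies $(\lambda^0,p_t)\ne0$ for all large $t$.

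## 3. Principles with a return assumption

Fix a process $\hat z$ and one of the two settings. A *return manifold at date* $T$ is a $C^1$ submanifold $M$ of $\mathbb R^n$, containing $\hat x_T$, for which there are $h\ge T$ and $c>0$ with the following property. For every $x\in M$ there is a process on $[T,h]$ with $x_T=x$, $x_h=\hat x_h$ and
$$\sum_{T\le t<h}\big(f_t^0(z_t)-f^0_t(\hat z_t)\big)\ge-c\|x-\hat x_T\|.$$
The singleton $\{\hat x_T\}$ is always a return manifold. We write $p\perp M$ when $p$ vanishes on the tangent space of $M$ at $\hat x_T$.

This section uses two conditions. We call the first one the *return condition*.

**(9):** There is a date $\tau$ such that, for infinitely many $T\geq\tau$, some return manifold $M$ at date $T$ has the following property: every nonzero abnormal multiplier of horizon $T$ with $p_T\perp M$ satisfies $p_\tau\ne0$.

**(10):** There are linear subspaces $\Sigma_t\subset\mathbb R^{n*}\times\mathbb R^{n*}$, constants $K_t$, an infinite set $E\subset\mathbb N$ and an integer $d$ with the following properties.

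* **(10-i):** Every multiplier of horizon greater than $t$ satisfies $\operatorname{dist}((p_t,p_{t+1}),\Sigma_t)\le K_t\lambda^0$.
* **(10-ii):** For all $h$, the space $\{(p_t)_{t\in E,\,t\le h}:p\in L_h\}$ has dimension at most $d$, where
$$L_h:=\{(p_0,\dots,p_h):(p_t,p_{t+1})\in\Sigma_t\text{ for all }t<h\}.$$

Condition (10) matters only for nonsmooth dynamics. It is automatic in the strong setting, and in the weak setting when each $f_t$ is strictly differentiable at $\hat z_t$, as in [4]. In these cases we put $A_t:=D_xf_t(\hat z_t)$ and take $\Sigma_t=\{(qA_t,q):q\in\mathbb R^{n*}\}$, $E=\mathbb N$ and $d=n$.

For later use we record the negation of (9).

**(11):** For every $\tau$ there is $\theta(\tau)>\tau$ such that, for every $T\ge\theta(\tau)$ and every return manifold $M$ at date $T$, some abnormal multiplier of horizon $T$ satisfies $p_0=\dots=p_\tau=0$, $p_T\ne0$ and $p_T\perp M$.

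**Theorem 3.1.** *Let $\hat z$ be an optimal process in the weak (respectively strong) setting. Under (9) and (10), the weak (respectively strong) Pontryagin principle holds at $\hat z$.*

The proof uses two lemmas. The first relies on the following multiplier rules in finite dimension.

* *Clarke* [12, Theorem 6.1.1]. Let $\bar w$ locally maximize $\varphi$ subject to $g=0$ and $w\in C$, where $\varphi$ and $g$ are Lipschitz near $\bar w$ and $C$ is closed. Then $\partial(\lambda^0\varphi+\mu g)(\bar w)$ meets $N_C(\bar w)$ for some $(\lambda^0,\mu)\ne0$ with $\lambda^0\ge0$.
* *Halkin* [15]. The Fritz John conditions hold at a local maximum under finitely many equality and inequality constraints, provided the data are continuous near the point and Fréchet differentiable at the point.

**Lemma 3.2.** *Let $\hat z$ be optimal, and let $M$ be a return manifold at date $T\ge1$, with constant $c$. In either setting there is a nonzero multiplier of horizon $T$ such that*

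**(12):** *$|p_T\zeta|\le c\lambda^0\|\zeta\|$ for every $\zeta$ tangent to $M$ at $\hat x_T$.*

*Proof.* By (2) and the definition of $M$, the restriction of $\hat z$ maximizes
$$\sum_{t<T}f_t^0(z_t)-c\|x_T-\hat x_T\|$$
among the processes on $[0,T]$ with $x_0=\hat x_0$ and $x_T\in M$. Near $\hat x_T$ write $M=g^{-1}(0)$, where $g$ is a $C^1$ submersion.

*Weak setting.* Apply Clarke's rule with the set constraints $u_t\in U_t$, $s_t\in Q$ and the equality constraints
$$\hat x_0-x_0=0,\qquad f_t(z_t)-s_t-x_{t+1}=0,\qquad g(x_T)=0.$$
Call the corresponding multipliers $p_0$, $p_{t+1}$ and $\mu$. By the sum rule and the chain rule, the components in $s_t$ give (5) and those in $z_t$ give (6). The component in $x_T$ gives $\|p_T-\mu Dg(\hat x_T)\|\le c\lambda^0$, and hence (12). If $(\lambda^0,p)$ were zero, this inequality would force $\mu=0$, which is excluded.

*Strong setting.* Choose finite sets $F_t\subset U_t$. For $\omega_t=(\omega_{t,v})_{v\in F_t}$ put
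$$\tilde f_t(x,\omega_t):=f_t(x,\hat u_t)+\sum_{v\in F_t}\omega_{t,v}\big(f_t(x,v)-f_t(x,\hat u_t)\big),$$
and define $\tilde f^0_t$ likewise. Consider the maximization of $\sum_{t<T}\tilde f^0_t(x_t,\omega_t)-cr$ subject to
$$\hat x_0-x_0=0,\quad \tilde f_t(x_t,\omega_t)-x_{t+1}\in Q,\quad g(x_T)=0,\quad\omega_{t,v}\ge0,\quad r\pm(x^j_T-\hat x_T^j)\ge0.$$
By (4-ii), the states of a feasible point near $(x,\omega,r)=(\hat x,0,0)$ are those of a true process whose payoffs are at least $\tilde f^0_t(x_t,\omega_t)$. So $(\hat x,0,0)$ is a local maximum.

Halkin's rule gives $\lambda^0\geq 0$ and multipliers $p_0$, $p_{t+1}$, $\mu$, $\kappa_{t,v}\ge0$, $\beta_j^\pm\ge0$, not all zero. They satisfy (5), the adjoint equation in (7), and
$$\kappa_{t,v}=H_t(\hat z_t,\lambda^0,p_{t+1})-H_t(\hat x_t,v,\lambda^0,p_{t+1}),$$
$$\|p_T-\mu Dg(\hat x_T)\|\le\sum_j(\beta_j^++\beta_j^-)=c\lambda^0.$$
These relations show that $(\lambda^0,p)\ne0$, that (12) holds, and that the maximum condition holds against all $v\in F_t$.

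The vectors $(\lambda^0,p)$ of norm one which satisfy $\lambda^0\ge0$, (5), (12), the adjoint equation and this restricted maximum condition therefore form a nonempty compact set. It decreases when the $F_t$ grow. Any point in the intersection of all these sets is the required multiplier. □

The next lemma plays the role of the inversion of the adjoint equation. Its proof is the stabilization argument familiar from the Mittag-Leffler condition for inverse limits.

**Lemma 3.3.** *Assume (10) and let $\tau\in\mathbb N$. There is $\sigma\ge\tau$ with the following property. For every $t$ there are $C$ and $h\geq\max(t,\sigma)$ such that every multiplier of horizon at least $h$ satisfies $\|p_t\|\le C(\lambda^0+\|p_\sigma\|)$.*

*Proof.* For $T\le h$ let $r(T,h)$ be the dimension of $\{(p_t)_{t\in E,\,t\le T}:p\in L_h\}$. It is nonincreasing in $h$, nondecreasing in $T$, and at most $d$. Hence $r(T):=\lim_hr(T,h)$ is constant for $T\ge\sigma$, for some $\sigma\ge\tau$.

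Let $T\in E$ with $T\ge\sigma$, and take $h$ so large that $r(T,h)=r(\sigma,h)$. Forgetting the coordinates after $\sigma$ is then a surjection between spaces of equal dimension, so it is injective. Thus an element of $L_h$ with $p_0=\dots=p_\sigma=0$ has $p_T=0$.

In other words, the map $p\mapsto p_T$ vanishes on the kernel of the seminorm
$$\sum_{t\le\sigma}\|p_t\|+\sum_{t<h}\operatorname{dist}((p_t,p_{t+1}),\Sigma_t)$$
on $(\mathbb R^{n*})^{h+1}$. So $\|p_T\|$ is bounded by a constant times this seminorm. For a multiplier, (8) and (10-i) bound the seminorm by a constant times $\lambda^0+\|p_\sigma\|$. This proves the estimate for $t=T$. Since $E$ is infinite, (8) gives it for all $t$. □

*Proof of Theorem 3.1.* Take $\tau$ from (9) and $\sigma$ from Lemma 3.3. For each $T>\sigma$ provided by (9), Lemma 3.2 gives a nonzero multiplier $(\lambda^{0,T},p^T)$. If $\lambda^{0,T}=0$, then $p^T_T\perp M$ by (12). In that case $p^T_\tau\ne0$ by (9), and $p^T_\sigma\ne0$ by (8). We may therefore normalize so that $\lambda^{0,T}+\|p^T_\sigma\|=1$.

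By Lemma 3.3, for each $t$ the covectors $p_t^T$ stay bounded as $T\to\infty$. A diagonal subsequence converges, and (5)–(7) pass to the limit. The limit is a multiplier of infinite horizon with $\lambda^0+\|p_\sigma\|=1$. □

**Corollary 3.4.** *Let $\hat z$ be optimal. Assume the strong setting, or the weak setting with each $f_t$ strictly differentiable at $\hat z_t$.*

**(i):** *The corresponding principle holds, with $(\lambda^0,p_1)\ne0$, if at each date $t\ge1$ one of the following is true.*

* *(a) $A_t$ is invertible.*
* *(b) $Q=\mathbb R^n_+$, and $A_t$ has nonnegative entries and a positive diagonal.*
* *(c) The setting is strong, and the orthogonal projection of $f_t(\hat x_t,U_t)-f_t(\hat z_t)$ on $\operatorname{Ker}A_t^*$ contains a sphere of that space with centre $0$ and positive radius.*
* *(d) The setting is weak, $U_t$ is convex with tangent cone $\mathcal T_t$ at $\hat u_t$, and $Df_t(\hat z_t)(\mathbb R^n\times\mathcal T_t)=\mathbb R^n$.*

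**(ii):** *The corresponding principle holds if all the maps $f_t(\cdot,\hat u_t)$ are affine, whatever their ranks.*

Condition (a) is that of [5], and (d) is that of [2] in finite dimension. Conditions (b) and (c) give Theorems 4.1, 5.1 and 6.2 of [4]. Here we take the control sets closed in Theorem 4.1 of [4], as Clarke's rule requires. We also read the space $N_t$ in Theorem 6.2 of [4] as the kernel of the transpose $A_t^*$, which is what its proof uses. For a Clarke-regular payoff, (6) implies the inclusions with partial gradients stated in [4], by [12, Proposition 2.3.15].

*Proof.* (i) Let an abnormal multiplier have $p_t=0$ with $t\ge1$, and put $q:=p_{t+1}$. Then $qA_t=0$. This gives $q=0$ under (a), and also under (b), since then $q\ge0$. Under (c), the maximum condition makes $q$ nonpositive on a sphere of $\operatorname{Ker}A_t^*$, a space which contains the transpose of $q$. Under (d), condition (6) makes $q$ nonpositive on $\mathbb R^n$. So $q=0$ in all cases. Consequently every nonzero abnormal multiplier, of finite or infinite horizon, has $p_1\ne0$. This gives (9) with $\tau=1$, and also the stated nontriviality.

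(ii) Put $A_{h,T}:=A_{h-1}\cdots A_T$. The integer $\lim_h\operatorname{rank}A_{h,T}$ is nondecreasing in $T$, so it is constant from some date $\tau$ on. Given $T\geq\tau$, choose $h>T$ such that $A_{h,T}$ and $A_{h,\tau}$ have the same rank. Their left kernels are nested, hence equal.

A small neighbourhood $M$ of $\hat x_T$ in $\hat x_T+\operatorname{Ker}A_{h,T}$ is a return manifold: keep the controls $\hat u_t$ and take $x_t=\hat x_t+A_{t,T}(x-\hat x_T)$. An abnormal multiplier with $p_T\perp M$ has $p_T=qA_{h,T}$ for some $q$, and then $p_\tau=qA_{h,\tau}$. So $p_\tau=0$ implies $p_T=0$, and (9) holds. □

## 4. Principles for almost every shift of a definable system

Fix an o-minimal structure on the real field [14], and call its sets and maps *definable*. The reader may think of the semialgebraic ones. The assumptions of this section are the following.

**(13):** For all $t$, the set $U_t$ is closed, and its intersection with each closed ball is definable. The map $f_t$ is locally Lipschitz on an open set $\Omega_t\supset X_t\times U_t$, and its restriction to each closed ball in $\Omega_t$ is definable.

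**(14):** For all $t$, the differential $D_xf_t$ exists and is continuous on $\Omega_t$.

With the structure $\mathbb R_{\rm an}$, condition (13) allows all real-analytic maps and their finite componentwise maxima and minima. This includes Cobb–Douglas, CES and Leontief technologies on the open orthant. No uniformity in $t$ is required.

Let $D\subset\mathbb N$ be infinite, and put $D_h:=\{t\in D:t<h\}$. A *shift* is an element $a\in(\mathbb R^n)^D$, extended by $a_t:=0$ for $t\notin D$. The *shifted system* has dynamics $f_t+a_t$.

We say that a set of shifts has *infinite codimension* when, for every $k\geq1$, it is covered by countably many cylinders $\{a:(a_t)_{t\in D_h}\in Z\}$, where $h$ may vary and $Z$ is a $C^1$ submanifold of codimension at least $k$. Such a set is meagre in the product topology. It is also null for every probability whose finite-dimensional marginals have densities. For example, the $a_t$, $t\in D$, may be independent and uniform in balls of arbitrarily small radii $\varepsilon_t>0$.

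**Theorem 4.1.** *Assume (13) and let $D\subset\mathbb N$ be infinite. There is a set $\mathcal N\subset(\mathbb R^n)^D$ of infinite codimension, depending only on $D$, $Q$ and $(X_t,U_t,f_t)_t$, with the following property.*

*Let $a\notin\mathcal N$. Let $\hat z$ be a process of the shifted system, with any initial state, which is optimal for payoffs $f_t^0$ that are Lipschitz near $\hat z_t$. Then there are $\lambda^0\ge0$ and a sequence $(p_t)_t$ in $\mathbb R^{n*}$ such that, for the shifted system:*

**(i):** *$(\lambda^0,p_t)\ne0$ for all large $t$.*

**(ii):** *The sign and slackness conditions (5) hold for all $t$.*

**(iii):** *The adjoint and stationarity conditions (6) hold for all $t$.*

*If moreover (4) and (14) are satisfied, there are $\lambda^0\geq0$ and $(p_t)_t$ which satisfy (i), (ii) and the strong conditions (7) for all $t$.*

In contrast with [2], [4], [5] and [7], nothing is assumed about the ranks or the signs of the differentials. In contrast with [1] and [13], nothing is assumed about growth. The price is condition (13) and the exclusion of $\mathcal N$.

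We use two facts from o-minimal geometry.

* Given finitely many linear maps, a definable set is a finite disjoint union of definable $C^1$ manifolds on each of which all these maps have constant rank. This follows from cell decomposition [14] by induction on the dimension.
* *Projection formula* [9, Proposition 4 and Corollary 9]. The domain of a lower semicontinuous definable function $\varphi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ has a finite partition into definable $C^1$ manifolds, called strata, on which $\varphi$ is $C^1$. On the tangent space of the stratum at a point, every Clarke subgradient at that point agrees with the differential of the restriction of $\varphi$.

Put $G_t:=\{(x,u,y)\in X_t\times U_t\times\mathbb R^n:f_t(x,u)-y\in Q\}$.

**Lemma 4.2.** *Under (13), $G_t$ is the union of a countable family $\mathcal S_t$ of definable $C^1$ manifolds with the following property. Let $(\delta x,\delta u,\delta y)$ be tangent to $S\in\mathcal S_t$ at $(x,u,y)$. Let $J\in\partial f_t(x,u)$ and $\nu\in N_{U_t}(u)$, and let $q\in\mathbb R^{n*}$ be nonnegative on $Q$ with $q(f_t(x,u)-y)=0$. Then*
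$$\nu\,\delta u=0\qquad\text{and}\qquad qJ(\delta x,\delta u)=q\,\delta y.$$

*Proof.* Cover $X_t\times U_t$ by countably many open balls $B$ whose closures lie in $\Omega_t\cap(X_t\times\mathbb R^m)$. Fix such a ball $B$, and a closed ball $B'\subset\mathbb R^m$ whose interior contains the projection of $B$. Apply the projection formula to the indicator function of $U_t\cap B'$, and to each component of $f_t$, extended by $+\infty$ outside $\overline B$.

Partition the definable set $G_t\cap(B\times\mathbb R^n)$ into finitely many definable $C^1$ manifolds $S$, along each of which $u$, respectively $(x,u)$, stays in one stratum of each of these $n+1$ partitions. As $B$ varies, these manifolds form $\mathcal S_t$.

Take a $C^1$ curve in $S$ with the given initial point and velocity. The formula for the indicator function gives $\nu\,\delta u=0$. Each row of $J$ is a Clarke subgradient of the corresponding component of $f_t$, so the derivative of $f_t$ along the curve is $J(\delta x,\delta u)$. Finally, $q(f_t-y)$ is nonnegative on $S$ and vanishes at the given point. Its derivative along the curve is therefore zero. □

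*Proof of Theorem 4.1.* **Step 1: the exceptional set.** Let $h\ge1$ and choose $S_t\in\mathcal S_t$ for $t<h$. For
$$w=\big((x_t,u_t,y_t)_{t<h},\,x_h\big)$$
define the linear maps
$$\alpha_t(w):=x_{t+1}-y_t,\qquad\alpha:=(\alpha_t)_{t\in D_h},\qquad\beta_T:=\big(x_0,\,x_h,\,(\alpha_t)_{T\le t<h}\big)\quad(1\le T\le h).$$
Partition the definable set
$$\{w\in S_0\times\dots\times S_{h-1}\times\mathbb R^n:\ \alpha_t(w)=0\text{ for all }t<h,\ t\notin D\}$$
into finitely many $C^1$ manifolds $Y$ on which $\alpha$ and all the $\beta_T$ have constant rank. As $h$ and the $S_t$ vary, we obtain countably many manifolds $Y$.

Let $\mathcal N_k$ be the union of the cylinders $\{a:(a_t)_{t\in D_h}\in\alpha(Y)\}$ over those $Y$ on which $\alpha$ has rank at most $n|D_h|-k$. By the constant rank theorem, each such $\alpha(Y)$ is a countable union of $C^1$ submanifolds of codimension at least $k$. So $\mathcal N:=\bigcap_{k\ge1}\mathcal N_k$ has infinite codimension.

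Now fix $k$ and $a\notin\mathcal N_k$, and put $d:=2n+k$. Fix $\hat z$ and the payoffs as in the statement. We work in the weak setting for the first assertion and in the strong setting for the second. By Theorem 3.1, it suffices to prove (9) and (10).

**Step 2: a linear identity.** Put $\hat y_t:=\hat x_{t+1}-a_t$. For each $t$ choose, once and for all, $S_t\in\mathcal S_t$ containing $(\hat z_t,\hat y_t)$. Define
$$\Sigma_t:=\{(p,q):p\,\delta x=q\,\delta y\text{ for all }(\delta x,\delta u,\delta y)\text{ tangent to }S_t\text{ at }(\hat z_t,\hat y_t)\},$$
and define $L_h$ as in (10).

Given $h$, the point $\hat w:=((\hat z_t,\hat y_t)_{t<h},\hat x_h)$ lies in one of the manifolds $Y$ built from $S_0,\dots,S_{h-1}$. Let $V$ be the tangent space of $Y$ at $\hat w$, and denote the components of $v\in V$ by $\delta x_t,\delta u_t,\delta y_t$. Since $\alpha(\hat w)=(a_t)_{t\in D_h}$ and $a\notin\mathcal N_k$, the space $\alpha(V)$ has codimension less than $k$. Hence
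$$W_h:=\{\alpha(v):v\in V,\ \delta x_0=\delta x_h=0\}$$
has codimension less than $d$ in $(\mathbb R^n)^{D_h}$. This bound does not depend on $h$.

Let $T\le h$, $p\in L_T$ and $v\in V$. For $t<T$ we have
$$p_{t+1}\delta x_{t+1}-p_t\delta x_t=p_{t+1}(\delta x_{t+1}-\delta y_t)=p_{t+1}\alpha_t(v),$$
and $\alpha_t(v)=0$ when $t\notin D$. Summing over $t<T$ gives

**(15):** $\displaystyle p_T\,\delta x_T-p_0\,\delta x_0=\sum_{t\in D_T}p_{t+1}\alpha_t(v)$.

**Step 3: condition (10) holds, and abnormal multipliers of horizon $T$ lie in $L_T$.** Consider first the weak setting. Let $(\delta x,\delta u,\delta y)$ be tangent to $S_t$ at $(\hat z_t,\hat y_t)$. By (5), (6) and Lemma 4.2, every multiplier satisfies
$$p_t\,\delta x-p_{t+1}\delta y=\lambda^0\xi_t(\delta x,\delta u).$$
As $\partial f^0_t(\hat z_t)$ is bounded, this gives (10-i), and in particular the claim on abnormal multipliers. By (15) with $T=h$, the family $(p_{t+1})_{t\in D_h}$ annihilates $W_h$ for every $p\in L_h$. This gives (10-ii) with $E=D+1$.

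In the strong setting (10) is automatic, so only the claim needs proof. Let $p$ be abnormal. Let $(x(\epsilon),u(\epsilon),y(\epsilon))$ be a $C^1$ curve in $S_t$ through $(\hat z_t,\hat y_t)$, with velocity $(\delta x,\delta u,\delta y)$. By (5), (14) and (7),
$$p_{t+1}y(\epsilon)\le p_{t+1}f_t(x(\epsilon),u(\epsilon))=p_{t+1}f_t(\hat x_t,u(\epsilon))+\epsilon\,p_t\delta x+o(\epsilon)\le p_{t+1}\hat y_t+\epsilon\,p_t\delta x+o(\epsilon).$$
Using both signs of $\epsilon$, we get $p_{t+1}\delta y=p_t\delta x$, as claimed.

**Step 4: return manifolds.** Let $1\le T\le h$. Since $\beta_T$ has constant rank on $Y$, its level set in $Y$ through $\hat w$ is a $C^1$ manifold with tangent space $V_T:=V\cap\operatorname{Ker}\beta_T$. In this level set choose a submanifold $Y'$ through $\hat w$ whose tangent space is a complement, in $V_T$, of the kernel of $v\mapsto\delta x_T$.

After shrinking $Y'$, the map $w\mapsto x_T$ is a bi-Lipschitz $C^1$ embedding of $Y'$. Its image $M_{T,h}$ has tangent space $\{\delta x_T:v\in V_T\}$ at $\hat x_T$.

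Every $w\in Y'$ satisfies $x_h=\hat x_h$, and $x_{t+1}=y_t+a_t$ for $T\le t<h$. It therefore defines a process of the shifted system on $[T,h]$ which ends at $\hat x_h$. The distance from this process to $\hat z$ is at most a constant times $\|x_T-\hat x_T\|$. Since the payoffs are Lipschitz near $\hat z_t$, the manifold $M_{T,h}$ is a return manifold when $Y'$ is small enough.

**Step 5: condition (9).** Suppose that (11) holds. Put $T_0:=0$ and choose $T_1<\dots<T_d$ in $D+1$ with $T_i\ge\theta(T_{i-1})$. Put $h:=T_d$. For each $i=1,\dots,d$, condition (11) gives an abnormal multiplier $p^i$ of horizon $T_i$ such that
$$p^i_t=0\ \ (t\le T_{i-1}),\qquad p^i_{T_i}\ne0,\qquad p^i_{T_i}\perp M_{T_i,h}.$$

Choose $\zeta_i\in\mathbb R^n$ with $p^i_{T_i}\zeta_i=1$. Let $e_i\in(\mathbb R^n)^{D_h}$ have the component $\zeta_i$ at date $T_i-1$ and zero components elsewhere. The $e_i$ span a space of dimension $d$, while $W_h$ has codimension less than $d$. So $W_h$ contains a vector $b=\sum_{j\le i}\gamma_je_j$ with $\gamma_i\ne0$, for some $i$.

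Write $b=\alpha(v)$ with $v\in V$ and $\delta x_0=\delta x_h=0$. Since $b$ vanishes at the dates $t\ge T_i$, we have $v\in V_{T_i}$. Hence $\delta x_{T_i}$ is tangent to $M_{T_i,h}$. By Step 3 and (15),
$$0=p^i_{T_i}\delta x_{T_i}=\sum_{j\le i}\gamma_j\,p^i_{T_j}\zeta_j=\gamma_i.$$
This contradiction proves (9), and the theorem follows. □

## 5. Principles for generic autonomous systems

A shift makes an autonomous system depend on time. We now stay within the class of autonomous systems, and we do not assume definability. For $1\le r\le\infty$ let $\mathcal C^r:=C^r(\mathbb R^{n+m},\mathbb R^n)$, with the topology of locally uniform convergence of the derivatives of order at most $r$.

A set is *prevalent* when its complement is shy in the sense of [16]. We use two facts from that paper. A Borel set is shy if it meets every translate of some finite-dimensional subspace in a Lebesgue-null set. A countable union of shy sets is shy.

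**Theorem 5.1.** *Let $U\subset\mathbb R^m$ be nonempty, closed and convex. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal C^r$, prevalent when $r\ge2$, with the following property. Let $f_t=f\in\mathcal G$ and $U_t=U$ for all $t$. Let $\hat z$ be an optimal process, for any open sets $X_t$, any initial state and any payoffs $f_t^0$.*

**(i):** *Under (3), the weak Pontryagin principle holds at $\hat z$.*

**(ii):** *Under (4), the strong Pontryagin principle holds at $\hat z$.*

The earlier conditions are not generic in this sense. Take $U=[-1,1]$ and $f(x,u)=\frac12-x^2-u^2$. The process alternating between $(0,0)$ and $(\frac12,\frac12)$ passes through the nondegenerate maximum of $f$ at every second date. By the implicit function theorem, such a cycle persists under $C^2$-small perturbations of $f$. At those dates, conditions (a)–(d) of Corollary 3.4 all fail.

*Proof of Theorem 5.1.* **Step 1: chains.** A *chain* of length $\ell\geq1$ for $f$ consists of a set $I\subset\{0,\dots,\ell-1\}$ containing $0$ and of a tuple
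$$\gamma=\big((x_t)_{t\le\ell},\,(u_t,\nu_t,s_t,q_{t+1})_{t<\ell}\big)$$
which satisfies the following conditions for all $t<\ell$.

**(16):** $u_t\in U$, $\nu_t\in N_U(u_t)$ and $s_t\in Q$. The covector $q_{t+1}$ is nonzero, is nonnegative on $Q$, and satisfies $q_{t+1}s_t=0$. If $t\in I$, then $\|q_{t+1}\|=1$.

**(17):** $f(z_t)=x_{t+1}+s_t$. Moreover $q_{t+1}Df(z_t)$ equals $(0,\nu_t)$ if $t\in I$, and $(q_t,\nu_t)$ if $t\notin I$.

Call the chain *exceptional* when $x_0,\dots,x_{\ell-1}$ are distinct and, in addition, either $|I|=n+1$ or $x_\ell=x_j$ for some $j<\ell$.

We claim that $f$ has an exceptional chain whenever (9) fails along one of its processes. Since $f$ is $C^1$ and $U$ is convex, abnormal multipliers satisfy (6) in both settings. Use (11) with singletons as return manifolds. Put $\tau_0:=0$, $\tau_i:=\theta(\tau_{i-1})$ and $t_{n+1}:=\tau_{n+1}$.

Proceed downwards from $i=n+1$ to $i=1$. Given $t_i\ge\tau_i$, take a nonzero abnormal multiplier $p^i$ of horizon $t_i$ which vanishes at $\tau_{i-1}$. Let $t_{i-1}$ be the last date at which it vanishes, so that $\tau_{i-1}\le t_{i-1}<t_i$. Normalize by $\|p^i_{t_{i-1}+1}\|=1$, and put $q_t:=p_t^i$ for $t_{i-1}<t\le t_i$.

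After a translation of time by $t_0$, we obtain a chain with $I=\{t_i-t_0:0\le i\le n\}$. If $x_0,\dots,x_{\ell-1}$ are distinct, it is exceptional. Otherwise we cut it at the first repetition of a state, and the shorter chain is exceptional. This proves the claim.

Let $\mathcal G$ be the set of maps without exceptional chains. Since (10) is automatic, Theorem 3.1 gives (i) and (ii) for $f\in\mathcal G$. It remains to show that $\mathcal G$ is large.

**Step 2: a dimension count.** Fix $\ell$, the set $I$, and one of the two alternatives, together with $j$ in the second. There are countably many such choices. Let $\mathcal B$ be the set of maps which have an exceptional chain of this type.

Let $\Gamma$ be the set of tuples $\gamma$ satisfying all the requirements except (17). It does not depend on $f$. It is locally closed, hence $\sigma$-compact. The maps which satisfy (17) for some $\gamma$ in a given compact subset of $\Gamma$ form a closed set. So $\mathcal B$ is an $F_\sigma$ set.

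Let $\pi_U$ be the Euclidean projection on $U$. The pairs $(u,\nu)$ with $\nu\in N_U(u)$ form the image of $\mathbb R^m$ under Minty's Lipschitz map $v\mapsto(\pi_Uv,\,v-\pi_Uv)$. The pairs $(s_t,q_{t+1})$ allowed by (16) lie in finitely many polyhedra of dimension $n$, and of dimension at most $n-1$ when $t\in I$. The states contribute $n(\ell+1)$ parameters in the first alternative and $n\ell$ in the second.

Put $e:=(2n+m)\ell$. The total number of parameters is at most $e+n-|I|=e-1$ in the first alternative, and at most $e-|I|\le e-1$ in the second. So $\Gamma$ is a finite union of Lipschitz images of subsets of $\mathbb R^{e-1}$.

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^{n+m}\to\mathbb R^n$ of degree at most $2\ell-1$. Fix $f\in\mathcal C^2$. For $P\in\mathcal P$, condition (17) for $f+P$ is a linear system $B(\gamma)P=b(\gamma)$, where
$$B(\gamma)P:=\big(P(z_t),\,q_{t+1}DP(z_t)\big)_{t<\ell}\in\mathbb R^e,$$
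and where $B$ and $b$ are $C^1$ in $\gamma$.

The values and differentials of $P$ at $\ell$ distinct points can be prescribed freely, and the $q_{t+1}$ are nonzero. So $B(\gamma)$ is onto for $\gamma\in\Gamma$. Near any such $\gamma$, we may solve for $e$ of the coefficients of $P$ as $C^1$ functions of $\gamma$ and of the other $\dim\mathcal P-e$ coefficients. It follows that $\{P:f+P\in\mathcal B\}$ is a countable union of Lipschitz images of subsets of $\mathbb R^{\dim\mathcal P-1}$. This set is Lebesgue-null in $\mathcal P$.

Thus $\mathcal B$ is shy when $r\ge2$. For every $r\geq 1$ it has empty interior, because $\mathcal C^\infty$ is dense in $\mathcal C^r$. Taking the union over the countably many types and using Baire's theorem completes the proof. □

## 6. Counterexamples

Take $n=m=1$ and $X_t=U_t=\mathbb R$, with either choice of $Q$. We consider systems of the following form.

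**(18):** $f_0(x,u)=u$, and $f_t(x,u)=\phi_t(x)$ for $t\ge1$, where $\phi_t$ is an increasing homeomorphism of $\mathbb R$ of class $C^\infty$.

Call $a\in\mathbb R^{\mathbb N}$ *bad* when there are concave polynomial payoffs and a process of the shifted system such that:

* the process is optimal for all three criteria of Remark 2.1;
* conditions (3) and (4) hold;
* both Pontryagin principles fail.

**Theorem 6.1.**

**(i):** *For $\phi_t(x)=x^3$, every shift with finitely many nonzero terms is bad.*

**(ii):** *There is a system of the form (18) for which every shift is bad.*

So in Theorem 4.1 the exceptional set cannot be removed, $D$ cannot be finite, and definability cannot be replaced by $C^\infty$ smoothness.

For the proof, put $\Phi^a_1:=\mathrm{id}$ and $\Phi^a_{t+1}:=\phi_t\circ\Phi^a_t+a_t$.

**Lemma 6.2.** *Assume (18). If some $\xi\in\mathbb R$ satisfies $\phi_t'(\Phi_t^a(\xi))=0$ for infinitely many $t$, then $a$ is bad.*

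*Proof.* Put $\hat z_0:=(0,\xi-a_0)$, and $\hat z_t:=(\Phi^a_t(\xi),0)$ for $t\ge1$. Define
$$f_0^0(x,u):=\hat u_0-u,\qquad f^0_t(x,u):=-\frac{(x-\hat x_t)^2}{\big(\hat x_t-\Phi^a_t(\xi-1/t)\big)^2}\quad(t\ge1).$$
All the payoffs vanish along $\hat z$. A process with $u_0\ge\hat u_0$ has only nonpositive payoffs. If $u_0=\hat u_0-\epsilon$ with $\epsilon>0$, then $x_t\le\Phi_t^a(\xi-\epsilon)$ for $t\geq1$. In that case $f_t^0(z_t)\le-1$ for all $t\ge1/\epsilon$, and the series diverges to $-\infty$. So $\hat z$ is optimal for all three criteria.

Conditions (3) and (4) hold, because the data are smooth, and are affine in $u$. In either setting, a multiplier of infinite horizon satisfies $p_t=p_{t+1}\phi'_t(\hat x_t)$ for $t\ge1$. Hence all these $p_t$ vanish. At date $0$ we get $p_0=0$ and $\lambda^0=p_1=0$. □

*Proof of Theorem 6.1.* (i) Let $a_t=0$ for all $t\ge T$, where $T\geq1$. Apply Lemma 6.2 with $\xi:=(\Phi_T^a)^{-1}(0)$.

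(ii) We construct the $\phi_t$ inductively, with $\phi_t(x+1)=\phi_t(x)+1$. Suppose that $\phi_1,\dots,\phi_{t-1}$ have been chosen. Their inverses are uniformly continuous, so the maps $(\Phi^a_t)^{-1}$ have a modulus of continuity independent of $a$.

For each $k\ge1$ choose an open interval $I_{t,k}$ around the $k$-th rational number, so short that $(\Phi_t^a)^{-1}(I_{t,k})$ has length at most $2^{-t-k-1}$ for every $a$. Put $O_t:=\bigcup_kI_{t,k}+\mathbb Z$. Let $\phi_t$ be a primitive of a nonnegative $1$-periodic $C^\infty$ function which has mean $1$ and is positive exactly on $O_t$. Since $O_t$ is dense, $\phi_t$ is an increasing homeomorphism.

Now let $a$ be any shift. The maps $\Phi^a_t$ commute with integer translations. So the set of $\xi\in[0,1)$ such that $\Phi_t^a(\xi)\in O_t$ for some $t\geq1$ has measure at most $\sum_{t,k\ge1}2^{-t-k-1}=\frac12$. Every other $\xi\in[0,1)$ satisfies $\phi_t'(\Phi^a_t(\xi))=0$ for all $t\ge1$, and Lemma 6.2 applies. □

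**Remark 6.3.** Conclusion (i) of Theorem 4.1 cannot be replaced by $(\lambda^0,p_1)\ne0$. Take $f_0=0$, $f_1=-u^2$ and $f_t=x$ for $t\ge2$, with any shift. Let $\hat z$ be a solution of the difference equation with zero controls. Put $f^0_0=0$, $f_1^0=u$ and $f^0_t=-(x-\hat x_t)^2$ for $t\ge2$. Any process with $u_1\ne0$ has total payoff $-\infty$, and the others have nonpositive payoffs, so $\hat z$ is optimal. At date $1$, either of (6) and (7) forces $\lambda^0=0$ and $p_1=0$.

**Remark 6.4.** Theorem 4.1 cannot be deduced from any criterion which involves only the control sets and the differentials $Df_t(\hat z_t)$. Take $f_0=u$ and $f_t=(x-u)^3$ for $t\ge1$. Whatever the shift, along a process with $\hat u_t=\hat x_t$ for $t\ge1$ the differentials are exactly those of the counterexample in Theorem 6.1 (i) with $a=0$. Yet Theorem 4.1 covers all these processes when $a\notin\mathcal N$.
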